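# A randomized pseudo-polynomial algorithm for the Dantzig-Fulkerson-Johnson TSP formulation with many nested subtour constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vercesi and Buchanan showed that the Dantzig-Fulkerson-Johnson (DFJ) model of the TSP is solvable in polynomial time when it has a constant number of subtour elimination constraints (SECs). We show that their number need not be bounded. Call a family of vertex sets *union-stable* if it contains the union of any two intersecting members, as chains and laminar families do. Suppose the model has the SECs of a union-stable family whose members form $u$ distinct unions, together with $k$ arbitrary SECs. For $n$ cities and costs in $\{0,\dots,C\}$, we solve it by a randomized algorithm in time $2^k u^2(C+1)\operatorname{poly}(n,\log(C+2))$. For polynomially bounded costs, this is polynomial for a chain of any length plus $O(\log n)$ arbitrary SECs. For such costs, it also yields the optimal tour length in randomized polynomial time from any given sufficient family of bounded width. On the negative side, the model is NP-hard for two chains, and it is W[1]-hard in $w$ for all unions of $w$ chains. For arbitrary costs, we give a deterministic algorithm that is polynomial when $k$ and the length of chains of unions are bounded, which contains the earlier polynomiality result.

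**Key words:** Traveling Salesman Problem, Integer Programming, Parameterized Complexity, Algebraic Algorithms

## 1. Introduction

The integer program of Dantzig, Fulkerson, and Johnson (1954) describes a tour as a 2-factor that satisfies exponentially many subtour elimination constraints (SECs). In practice one imposes only some of them. This paper studies which choices leave a tractable model.

We first fix notation. Let $G=(V,E)$ be a complete graph with $n\ge3$ vertices, $m$ edges, and nonnegative integer costs $c_e$. Write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(E')=\sum_{e\in E'}x_e$. Throughout, a *family* consists of nonempty proper subsets of $V$. For a family $\mathcal S$, the model is

$$
\begin{aligned}
\mathrm{DFJ}(G,\mathcal S):=\min\quad&\sum_{e\in E}c_ex_e\\
\text{s.t.}\quad&x(\delta(v))=2&&\forall v\in V\\
&x(\delta(S))\ge2&&\forall S\in\mathcal S\\
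&x_e\in\{0,1\}&&\forall e\in E.
\end{aligned}\tag{1}
$$

An edge set $F$ *crosses* $S$ if $F\cap\delta(S)\ne\emptyset$. A 2-factor meets every cut an even number of times, so it is feasible for (1) exactly when it crosses every member of $\mathcal S$. Tours are always feasible. We call $\mathcal S$ *sufficient* if $\mathrm{DFJ}(G,\mathcal S)$ equals the optimal tour cost $\mathrm{TSP}(G)$.

Vercesi and Buchanan (Theorem 3 and Corollary 1) solve (1) through $\prod_{S\in\mathcal S}|S|$ minimum-weight 2-factor problems, which takes polynomial time for a constant number of SECs. They prove NP-hardness for $n^\varepsilon$ SECs, and they ask whether the problem is fixed-parameter tractable in $|\mathcal S|$. They also show that $n$ equally spaced cities on a line need $n-5$ SECs. For the nested sets in that example, their bound is $(n-3)!/2$ subproblems. This suggests that $|\mathcal S|$ is too coarse a measure.

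**Question 1.** *Which large families of SECs keep model (1) tractable?*

Our answer uses two notions. A family $\mathcal U$ is *union-stable* if
$$A,B\in\mathcal U,\quad A\cap B\ne\emptyset\quad\Longrightarrow\quad A\cup B\in\mathcal U.$$
Chains, laminar families, and families closed under all unions have this property. We write $\mathcal D(\mathcal U)$ for the collection of all unions of members of $\mathcal U$, including $\emptyset$, and we put $u=|\mathcal D(\mathcal U)|$.

Our main result, Theorem 3, concerns $\mathcal S=\mathcal U\cup\mathcal R$, where $\mathcal U$ is union-stable and $\mathcal R$ is any family of $k$ sets. For costs at most $C$, a randomized algorithm solves (1) in time
$$2^k\,u^2\,(C+1)\operatorname{poly}(n,\log(C+2)).$$
For polynomially bounded costs, this has three consequences.

- The model is solvable in randomized polynomial time for $O(\log n)$ arbitrary SECs together with a laminar family of any size that has a constant number of minimal members.
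- Given a sufficient family of constant *width*, meaning the largest number of pairwise incomparable members, $\mathrm{TSP}(G)$ is computable in randomized polynomial time. The earlier algorithm needs a sufficient family of constant *size*.
- Taking $\mathcal U=\emptyset$ answers the fixed-parameter question for randomized algorithms. This special case follows from known methods (Section 2.1). Our contribution is the treatment of $\mathcal U$.

We also give negative results. Without union-stability, the problem is NP-hard even when $u\le n^2$. If $\mathcal U$ consists of all unions of $w$ chains, the problem is W[1]-hard in $w$.

Theorem 3 is randomized and pseudo-polynomial, whereas the algorithm of Vercesi and Buchanan is deterministic and accepts arbitrary costs. So we ask:

**Question 2.** *What remains true when the costs are large?*

The factor $C$ can be replaced by the gap between (1) and the 2-factor bound. It can be replaced by $1/\varepsilon$ if we accept an error of $\varepsilon$ times that gap. We also solve (1) deterministically, for arbitrary costs, through at most $m^{h+k}$ 2-factor problems, where $h$ is the largest number of nonempty sets in a chain of $\mathcal D(\mathcal U)$. The case $h=0$ recovers the earlier polynomiality result. We do not obtain the bound of Theorem 3 deterministically, nor with polynomial dependence on $\log C$ alone.

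**Outline.** Section 2 reviews related work and the tools we use. Section 3 treats Question 1, and Section 4 treats Question 2. Section 5 lists open problems.

## 2. Background and Literature Review

### 2.1. Matchings with Side Constraints

With no SECs, (1) is polynomial-time solvable (Edmonds 1965). Each SEC asks for at least one edge from a prescribed set. Marx and Pilipczuk (2014) gave a randomized fixed-parameter algorithm for perfect matchings with $k$ such hitting constraints. Lassota, Łukasiewicz, and Polak (2022, Theorem 8) improved its running time to $2^k\operatorname{poly}(n)$. Gutin, Wahlström, and Yeo (2017) treated a bipartite version with polynomially bounded weights by inclusion-exclusion over determinants, and we handle $\mathcal R$ by their method. All of these bounds are exponential in the number of constraints.

Some large families are known to be tractable. Mömke (2026) finds minimum-weight triangle-free 2-factors in polynomial time, and hence handles all SECs on three vertices. Theorem 3 does not cover that family. Chains and laminar families with few minimal members also appear in the dynamic programs of Nägele and Zenklusen (2019) and Traub, Vygen, and Zenklusen (2020). Those are approximation algorithms for other problems.

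Our treatment of $\mathcal U$ counts chains modulo two. The cancellation behind it is a classical fact about Möbius functions (Rota 1964). Using parity to remove disconnected solutions is the idea of the Cut&Count method of Cygan et al. (2011). Union-stability is the main axiom of the building sets of Postnikov (2009).

### 2.2. Algebraic Tools

We use three standard facts.

**(A)** Label the edges of a graph by elements of a commutative ring of characteristic two, and form the symmetric matrix of labels with zero diagonal. Its determinant is the square of the sum, over all perfect matchings, of the product of their labels. This is the Pfaffian identity behind the matching tests of Tutte (1947) and Lovász (1979).

**(B)** A nonzero polynomial of total degree $d$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $d/|\mathbb F|$ (Schwartz 1980).

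**(C)** The field $\mathrm{GF}(2^s)$ can be constructed in time $\operatorname{poly}(s)$ (Shoup 1990). Interpolation from $d$ points takes $d\operatorname{polylog}(d)$ field operations (von zur Gathen and Gerhard 2013, Ch. 10).

## 3. DFJ Complexity for Many SECs

### 3.1. Negative Results

Both reductions use one gadget. A *selector* with a nonempty set $I$ of options has a *hub*, which is a path $a,o,b$. For each $i\in I$, it has a triangle $T_i=\{a_i,o_i,b_i\}$ and the edges $aa_i$ and $bb_i$.

Every 2-factor of the selector uses the edges at $o$ and at each $o_i$. So $a$ has exactly one more edge, say $aa_i$. This excludes $a_ib_i$ and forces $bb_i$. Every other triangle then forms its own cycle. Conversely, each $i\in I$ gives a 2-factor in this way, and we say that it *selects* $i$.

Our instances are disjoint unions of selectors. Their edges cost zero, and all remaining edges cost one. A 2-factor of cost zero therefore makes one selection in each selector. If $S$ is a union of hubs and triangles, such a 2-factor crosses $S$ exactly when, in some selector, $S$ contains just one of the hub and the selected triangle.

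**THEOREM 1.** *Deciding whether $\mathrm{DFJ}(G,\mathcal S)=0$ is NP-hard, even if the costs lie in $\{0,1\}$ and $\mathcal S$ consists of two chains.*

*Proof.* Take a CNF formula with nonempty clauses. Number its literal occurrences so that those of each variable are consecutive, with the positive ones first. Give occurrence $g$ a selector with vertex set $V_g$, hub $H_g$, and triangles $T_g^1$ and $T_g^0$ for the options true and false.

Whenever $g$ and $g+1$ belong to the same variable, impose the SEC for
$$A_g=V_1\cup\dots\cup V_{g-1}\cup H_g\cup T_g^1\cup T_{g+1}^1.$$
These sets form a chain. A 2-factor of cost zero crosses $A_g$ exactly when $g$ selects false or $g+1$ selects true.

For clause $j$, impose the SEC for the following set $B_j$. It contains $V_g$ for every occurrence $g$ in an earlier clause. For each occurrence in clause $j$, it contains the triangle whose option makes that literal true. These sets form a second chain. A 2-factor of cost zero crosses $B_j$ exactly when some occurrence in clause $j$ selects the option that makes its literal true.

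A satisfying assignment thus gives a feasible 2-factor of cost zero. Conversely, given such a 2-factor, set a variable to true exactly when one of its positive occurrences selects true. In that case the sets $A_g$ force all of its negative occurrences to select true as well. Hence any literal that causes $B_j$ to be crossed is true under this assignment, and the formula is satisfied. □

Two chains have at most $n^2$ distinct unions. So a small value of $u$ is not enough without union-stability. Next we show that the exponent must be expected to grow with the number of chains.

**THEOREM 2.** *Given $w$ chains that all avoid a common vertex, let $\mathcal U$ consist of all nonempty unions of their members. Deciding whether $\mathrm{DFJ}(G,\mathcal U)=0$ is W[1]-hard with parameter $w$, even for costs in $\{0,1\}$.*

*Proof.* We reduce from Multicolored Clique, which is W[1]-hard (Fellows et al. 2009). Its input is a graph with parts $W_1,\dots,W_\kappa$, and it asks for a clique with one vertex in each part. Number each part by $1,\dots,N$. We may assume that $\kappa\ge2$ and that every two parts are joined by an edge.

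Create a selector $X_i$ with options $W_i$ for each $i$. For each pair of parts, create a selector $Y_{ij}=Y_{ji}$ whose options are the edges between $W_i$ and $W_j$. For an ordered pair $i\ne j$, a sign $\sigma\in\{1,-1\}$, and an integer $\theta$ with $|\theta|\le N$, let $S(i,j,\sigma,\theta)$ consist of

- the hub of $Y_{ij}$;
- the triangles of $X_i$ for vertices $v$ with $\sigma v\le\theta$;
- the triangles of $Y_{ij}$ for edges whose end $v\in W_i$ has $\sigma v\le\theta$.

Varying $\theta$ gives a chain, so there are $w=2\kappa(\kappa-1)$ chains. No set meets the hub of any $X_i$.

Suppose a feasible 2-factor of cost zero selects $v_i$ in $X_i$, and selects in $Y_{ij}$ an edge with end $v_i'\in W_i$. If $v_i\ne v_i'$, choose $\sigma$ with $\sigma v_i'<\sigma v_i$. Then $S(i,j,\sigma,\sigma v_i')$ is not crossed, a contradiction. So the selected vertices form a clique.

Conversely, select the vertices $v_i$ and the edges of a clique, and let $U\in\mathcal U$. If $U$ contains the selected triangle of some $X_i$, then $U$ is crossed. Otherwise, every set $S(i,j,\sigma,\theta)$ used to form $U$ has $\sigma v_i>\theta$, and so it misses the selected triangle of $Y_{ij}$. Sets belonging to other pairs of parts do not meet $Y_{ij}$. Thus $U$ contains the hub of some $Y_{ij}$ but not its selected triangle, and again $U$ is crossed. □

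### 3.2. Positive Results

We construct a polynomial with one term for each feasible 2-factor and show how to evaluate it quickly. All polynomials have coefficients in $\mathrm{GF}(2)$.

#### 3.2.1. A polynomial for 2-factors

Introduce a variable $t$. Also introduce variables $\xi(e,v,i)$ for each edge $e$, each end $v$ of $e$, and $i\in\{1,2\}$. Let $F$ be a 2-factor of a subgraph $H$ of $G$, where $H$ need not be spanning. Denote the two edges of $F$ at $v$ by $e(v)$ and $f(v)$, and define
$$
\varphi(F)=t^{c(F)}\prod_{v\in V(H)}\Bigl(\xi(e(v),v,1)\,\xi(f(v),v,2)+\xi(e(v),v,2)\,\xi(f(v),v,1)\Bigr).
$$
This polynomial is nonzero, and each of its monomials determines $F$. Moreover, $\varphi(F_1\cup F_2)=\varphi(F_1)\varphi(F_2)$ when $F_1$ and $F_2$ are vertex-disjoint.

Let $Z(H)$ be the sum of $\varphi(F)$ over all 2-factors $F$ of $H$. If $H$ has no vertices, then $Z(H)=1$.

**LEMMA 1.** *If the costs are at most $C$, then $Z(H)$ can be evaluated at any point over $\mathrm{GF}(2^s)$ in time $\operatorname{poly}(n,s,\log(C+2))$.*

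*Proof.* We use a standard reduction to perfect matchings (Tutte 1954; Schrijver 2003, Ch. 30). Replace each vertex $v$ of $H$ by two copies $v_1,v_2$. For each edge $e=\{v,v'\}$, create vertices $e_v$ and $e_{v'}$, joined by an edge with label $1$. For each end $v$ of $e$ and each $i$, join $e_v$ to $v_i$ with label $\xi(e,v,i)$. At one fixed end of $e$, multiply these two labels by $t^{c_e}$.

In a perfect matching, either $e_v$ and $e_{v'}$ are matched to each other or both are matched to copies. The edges $e$ of the second kind form a 2-factor $F$. For a given $F$, the only freedom is to assign the two edges at each vertex to its two copies. So the matchings that give $F$ contribute exactly $\varphi(F)$.

By (A), $Z(H)^2$ is a determinant of order at most $2n+2m$. Finally, the unique square root of $y\in\mathrm{GF}(2^s)$ is $y^{2^{s-1}}$. □

#### 3.2.2. Blocks

Fix a union-stable family $\mathcal U$, and write $\mathcal D=\mathcal D(\mathcal U)$. The *blocks* of $D\in\mathcal D$ are the maximal members of $\mathcal U$ contained in $D$. An edge set $F$ *cuts off* $D$ if it crosses no block of $D$. In particular, every edge set cuts off $\emptyset$.

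**LEMMA 2.** *Let $D\in\mathcal D$.*

1. *The blocks of $D$ partition $D$. If $D'\in\mathcal D$ and $D'\subseteq D$, then each block of $D'$ lies in a block of $D$.*
2. *An edge set $F$ cuts off $D$ if and only if $D$ is a union of members of $\mathcal U$ that $F$ does not cross.*

*Proof.* Every member of $\mathcal U$ contained in $D$ lies in a block, so the blocks cover $D$. If two blocks intersect, their union is a member contained in $D$, and so they are equal. This proves the first claim.

If $F$ cuts off $D$, then the blocks give the required union. Conversely, suppose $D$ is a union of uncrossed members. Each of these lies in one block, and the blocks are disjoint. Hence every block is itself a union of uncrossed sets, and is therefore uncrossed. □

By the second claim, the sets cut off by $F$ are closed under union. Also, $F$ crosses every member of $\mathcal U$ exactly when it cuts off only $\emptyset$.

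#### 3.2.3. Cancelling the infeasible 2-factors

Let $H$ be a spanning subgraph of $G$. For $D\in\mathcal D$, let $H_D$ be the graph on $D$ formed by the edges of $H$ that lie within a block of $D$. Put $Y(\emptyset)=1$. For nonempty $D\in\mathcal D$, in order of increasing size, put
$$
Y(D)=\sum_{D'\in\mathcal D:\ D'\subsetneq D}Y(D')\,Z(H_D-D').\tag{2}
$$
Finally, let
$$
\Psi(H)=\sum_{D\in\mathcal D}Y(D)\,Z(H-D).\tag{3}
$$
Together, (2) and (3) use at most $u^2$ values of $Z$.

**LEMMA 3.** *$\Psi(H)$ is the sum of $\varphi(F)$ over the 2-factors $F$ of $H$ that cross every member of $\mathcal U$.*

*Proof.* Call a sequence $\emptyset=D_0\subsetneq D_1\subsetneq\dots\subsetneq D_j$ in $\mathcal D$ an *$F$-chain* if $F$ cuts off every $D_i$. We allow $j=0$. Let $N(F,D)$ be the number of $F$-chains that end at $D$. We first show by induction that
$$
Y(D)=\sum_{F\text{ a 2-factor of }H_D}N(F,D)\,\varphi(F).\tag{4}
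$$

This holds for $D=\emptyset$. Let $D\neq\emptyset$, and take $D'\in\mathcal D$ with $D'\subsetneq D$. By Lemma 2, $H_{D'}$ is a subgraph of $H_D$. So the 2-factors of $H_D$ that cut off $D'$ are exactly the unions $F_1\cup F_2$, where $F_1$ is a 2-factor of $H_{D'}$ and $F_2$ is a 2-factor of $H_D-D'$. No edge of $F_2$ touches $D'$, and hence $N(F_1\cup F_2,D')=N(F_1,D')$.

By induction and the multiplicativity of $\varphi$, the term for $D'$ in (2) is therefore
$$\sum_{F\text{ a 2-factor of }H_D}N(F,D')\,\varphi(F).$$
Here $N(F,D')=0$ if $F$ does not cut off $D'$. Every 2-factor $F$ of $H_D$ cuts off $D$. Grouping its chains by their second-to-last set gives $N(F,D)=\sum_{D'\subsetneq D}N(F,D')$, which proves (4).

The same splitting applies with $H$ in place of $H_D$. It shows that the term for $D$ in (3) is $\sum_FN(F,D)\varphi(F)$, summed over the 2-factors of $H$. Thus
$$\Psi(H)=\sum_{F\text{ a 2-factor of }H}N(F)\,\varphi(F),$$
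where $N(F)$ is the total number of $F$-chains.

If $F$ crosses every member of $\mathcal U$, its only chain is $(\emptyset)$, so $N(F)=1$. Otherwise, let $D^*$ be the union of all members that $F$ does not cross. By Lemma 2, $F$ cuts off $D^*$, and every set that $F$ cuts off lies in $D^*$. Also, $D^*\ne\emptyset$. Appending $D^*$ is therefore a bijection from the $F$-chains that omit $D^*$ to those that contain it. Hence $N(F)$ is even, and the term for $F$ vanishes. □

It remains to impose the arbitrary family $\mathcal R$. For $\mathcal T\subseteq\mathcal R$, obtain $H^{\mathcal T}$ from $H$ by deleting the edges of $\delta(S)$ for every $S\in\mathcal T$. Define
$$
\Phi(H)=\sum_{\mathcal T\subseteq\mathcal R}\Psi(H^{\mathcal T}).\tag{5}
$$

**LEMMA 4.** *$\Phi(H)$ is the sum of $\varphi(F)$ over the 2-factors $F$ of $H$ that cross every member of $\mathcal U\cup\mathcal R$.*

*Proof.* By Lemma 3, only 2-factors that cross every member of $\mathcal U$ occur in (5). If such a 2-factor fails to cross exactly $j$ members of $\mathcal R$, it occurs $2^j$ times. This number is odd only for $j=0$. □

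#### 3.2.4. The algorithm

Suppose the costs are at most $C$. Let $\mathbb F=\mathrm{GF}(2^s)$, where $s$ is the least integer with
$$2^s\ge\max\{nC+1,\ 2^{n+1}n(m+1)\}.$$

`value`$(H)$:

- give the variables $\xi$ independent uniform values from $\mathbb F$
- evaluate $\Phi(H)$ by (2), (3), and (5) at $nC+1$ distinct values of $t$
- interpolate the resulting polynomial in $t$
- return the least exponent with a nonzero coefficient, or $\infty$ if there is none

`ualg`$(G,\mathcal U,\mathcal R)$:

- $H\leftarrow G$ and $z\leftarrow$ `value`$(G)$
- for each $e\in E$: if `value`$(H-e)=z$, then $H\leftarrow H-e$
- return $E(H)$ if it is a feasible 2-factor, and an arbitrary tour otherwise

**THEOREM 3.** *Let $\mathcal U$ be a union-stable family with $u=|\mathcal D(\mathcal U)|$, let $\mathcal R$ be any family of $k$ sets, and let the costs lie in $\{0,\dots,C\}$. The algorithm* `ualg` *returns a feasible solution of (1) for $\mathcal S=\mathcal U\cup\mathcal R$, which is optimal with probability at least $1-2^{-n}$. It runs in time*
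$$2^k\,u^2\,(C+1)\operatorname{poly}(n,\log(C+2)).$$

*Proof.* By Lemma 4, $\Phi(H)$ has degree at most $nC$ in $t$. Distinct 2-factors share no monomial. So the coefficient of $t^z$ is a nonzero polynomial in $\xi$ exactly when $H$ contains a feasible 2-factor of cost $z$. That coefficient has degree $2n$. By (B), `value`$(H)$ returns the least cost of a feasible 2-factor in $H$, except with probability at most $2n/2^s$. All $m+1$ calls are thus correct with probability at least $1-2^{-n}$.

Suppose they are correct. Then $H$ always contains an optimal solution. Let $F$ be one that lies in the final graph. When an edge $e\notin F$ was examined, $F$ lay in $H-e$, so $e$ was deleted. Hence the final edge set is $F$.

For the running time, note that $|\mathcal U|<u$. We generate $\mathcal D$ by adding one member of $\mathcal U$ at a time, and we find the blocks of each $D$ by scanning $\mathcal U$. This takes time $u^2\operatorname{poly}(n)$. The graphs $H^{\mathcal T}$ are generated in a binary recursion tree with $2^k$ leaves. Each call to `value` evaluates $Z$ at most $2^ku^2(nC+1)$ times and interpolates once. Lemma 1 and (C) now give the bound. □

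#### 3.2.5. Consequences

A chain has at most $n-1$ members, and a union uses at most one maximal member from each chain. So a family covered by $w$ chains has $u\le n^w$. A laminar family with $w$ minimal members is covered by $w$ chains, since the members containing a given minimal one are nested.

**COROLLARY 1.** *For polynomially bounded costs, (1) is solvable in randomized polynomial time when $\mathcal S$ consists of $O(\log n)$ arbitrary sets and either*

1. *a laminar family with a constant number of minimal members, such as a chain of any length, or*
2. *a family of polynomial size that is closed under union.*

The first case includes the $n-5$ SECs of the line instances. For an example of the second case, take cities in the plane, fix one city $r$, and impose the SEC for every axis-parallel rectangle that contains $r$ and omits some city. The complementary sets are closed under union, and there are at most $n^4$ of them.

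To solve the TSP, we are free to add valid SECs. This removes the need for union-stability.

**COROLLARY 2.** *Let $\mathcal S$ be any family of width $w$, and let the costs be at most $C$. A randomized algorithm runs in time $n^{4w}(C+1)\operatorname{poly}(n,\log(C+2))$ and, with probability at least $1-2^{-n}$, finds a 2-factor $F$ with*
$$\mathrm{DFJ}(G,\mathcal S)\le c(F)\le\mathrm{TSP}(G).$$
*In particular, it computes $\mathrm{TSP}(G)$ if $\mathcal S$ is sufficient.*

*Proof.* By the theorem of Dilworth (1950), $\mathcal S$ is covered by $w$ chains. Fix a vertex $r$, and replace each set containing $r$ by its complement. This leaves its SEC unchanged and splits each chain into at most two. Let $\mathcal U$ consist of all nonempty unions of the resulting sets. These unions avoid $r$, so $\mathcal U$ is a union-stable family with $u\le n^{2w}$. Its SECs include those of $\mathcal S$ and hold for every tour. Apply Theorem 3 with $\mathcal R=\emptyset$. □

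The returned 2-factor need not be a tour. Comparing Corollary 2 with Theorem 1 also shows that more constraints can make the model easier. With costs in $\{0,1\}$, two chains give an NP-hard model, yet adding at most $n^4$ valid SECs gives one that is solvable in randomized polynomial time.

## 4. Large Edge Costs

We keep the notation $\mathcal S=\mathcal U\cup\mathcal R$, $u$, and $k$ from Theorem 3.

### 4.1. Randomized Algorithms

Let $L$ be the encoding length of $G$ and its costs, and define the gap
$$\Delta=\mathrm{DFJ}(G,\mathcal S)-\mathrm{DFJ}(G,\emptyset).$$
We shrink the costs by the familiar device of capping dual multipliers.

**THEOREM 4.** *For arbitrary nonnegative integer costs, there are randomized algorithms that achieve the following with probability at least $1-2^{-n}$.*

1. *They solve (1) within time $2^ku^2(\Delta+1)\operatorname{poly}(L)$.*
2. *For rational $\varepsilon\in(0,1]$, they find a feasible solution of cost at most $\mathrm{DFJ}(G,\mathcal S)+\varepsilon\Delta$ within time $2^ku^2\varepsilon^{-1}\operatorname{poly}(L,\log(2/\varepsilon))$.*

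*Proof.* The 2-factor polytope is described by inequalities $a^\top x\ge b$ with $a\in\{0,\pm1\}^E$ and $b$ integer (Edmonds 1965). They can be separated in polynomial time (Padberg and Rao 1982). So an optimal dual solution that uses at most $m$ of them can be found in polynomial time (Grötschel, Lovász, and Schrijver 1993, §6.5).

Denote these inequalities by $a_j^\top x\ge b_j$ and their multipliers by $\lambda_j\ge0$. The slack $s_j(F)$ of a 2-factor $F$ in inequality $j$ is a nonnegative integer. By duality,
$$g(F):=c(F)-\mathrm{DFJ}(G,\emptyset)=\sum_j\lambda_js_j(F).$$
For $\gamma>0$, put
$$c^\gamma=\sum_j\min\{\lambda_j,\gamma\}\,a_j,\qquad g^\gamma(F)=\sum_j\min\{\lambda_j,\gamma\}\,s_j(F).$$
Then $|c^\gamma_e|\le m\gamma$, the difference $c^\gamma(F)-g^\gamma(F)$ does not depend on $F$, and $g^\gamma(F)\le g(F)$. If $g^\gamma(F)<\gamma$, then every $j$ with $s_j(F)\ge1$ has $\lambda_j<\gamma$. Hence
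$$g^\gamma(F)<\gamma\quad\Longrightarrow\quad g(F)=g^\gamma(F).\tag{6}$$

For $\eta>0$, apply Theorem 3 to the costs $\lfloor n(c^\gamma_e+m\gamma)/\eta\rfloor$, which lie between $0$ and $2nm\gamma/\eta$. Suppose the returned solution $F$ is optimal for them. Every 2-factor has $n$ edges, so $F$ is within less than $\eta$ of optimal for $c^\gamma$. Comparing it with an optimal solution for $c$ gives
$$g^\gamma(F)<\Delta+\eta.\tag{7}$$

For the first claim, take $\eta=1$ and try $\gamma=2^j$ for $j=0,1,\dots$. In round $j$, keep the best of $j+2$ independent runs under the rounded costs. The probability that some round fails is then at most $2^{-n}$. Stop as soon as $g^\gamma(F)<\gamma$. By (6) and (7), we then have $g(F)<\Delta+1$, so $F$ is optimal by integrality. By (7), we stop no later than the first round with $\gamma\ge\Delta+1$.

For the second claim, try every power of two $\gamma$ with $1\le\gamma\le4n\max_ec_e+1$. Use $\eta=\varepsilon\gamma/4$, and return the cheapest solution found. If $\Delta=0$, the run with $\gamma=1$ gives $g(F)<1$ by (6) and (7), so $F$ is optimal. Otherwise, some run has $2\Delta\le\gamma<4\Delta$. For that run, $\eta<\varepsilon\Delta$ and $\Delta+\eta<\gamma$. So (6) and (7) give $g(F)<\Delta+\varepsilon\Delta$. □

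Since $\Delta\le\mathrm{DFJ}(G,\mathcal S)$, the second claim gives a $(1+\varepsilon)$-approximation for arbitrary nonnegative costs.

### 4.2. A Deterministic Algorithm

Let $h$ be the largest number of nonempty sets in a chain of $\mathcal D(\mathcal U)$.

**THEOREM 5.** *For arbitrary costs, (1) can be solved deterministically through at most $m^{h+k}$ minimum-weight 2-factor problems. In particular, it is solvable in polynomial time when $h$ and $k$ are constant.*

*Proof.* We branch on a set $X$ of forced edges, starting from $X=\emptyset$. Let $D(X)$ be the union of the members of $\mathcal U$ that $X$ does not cross.

- If $D(X)\ne\emptyset$, let $S$ be a block of $D(X)$. By Lemma 2, $X$ does not cross $S$.
- Otherwise, let $S$ be a member of $\mathcal R$ that $X$ does not cross, if there is one.

If a set $S$ was chosen, create a child $X\cup\{e\}$ for each $e\in\delta(S)$. If not, $X$ crosses every member of $\mathcal S$, and we find a cheapest 2-factor containing $X$, if one exists. This is a minimum-weight 2-factor problem after lowering the costs on $X$ by a large constant. We return the best solution found at a leaf.

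Every such solution is feasible. A feasible 2-factor that contains $X$ also contains an edge of $\delta(S)$, so it contains the forced set of some child. Hence the returned solution is optimal.

It remains to bound the depth. The set $D(X)$ never grows along a branch. Consider a step of the first kind, and let $v$ be the end of $e$ in $S$. Any member of $\mathcal U$ that contains $v$ and is not crossed by $X$ lies in $D(X)$. It therefore lies in the block $S$, and so $e$ crosses it. Thus $v\notin D(X\cup\{e\})$, and $D(X)$ shrinks strictly. A branch has at most $h$ steps of this kind and at most $k$ of the second kind. □

With $\mathcal U=\emptyset$, this recovers Corollary 1 of Vercesi and Buchanan. A constant $h$ also permits unboundedly many SECs. For example, partition $V$ into nonempty sets $K,P_1,\dots,P_p$, and fix $d<p$. Impose the SEC for every union of $K$ with at most $d$ of the other parts. The complements are closed under union and have $h=d+1$, while their number is $\sum_{i\le d}\binom pi$.

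## 5. Conclusion

The tractability of the DFJ model depends on how its SECs overlap, and not only on their number. For polynomially bounded costs, a union-stable family with polynomially many unions can be imposed in randomized polynomial time, together with $O(\log n)$ arbitrary SECs. For such costs, a given sufficient family of constant width is enough to compute the optimal tour length. Theorems 1 and 2 show that union-stability cannot be dropped and that the exponent must be expected to grow with the number of chains.

Several questions remain. Can Theorem 3 be derandomized? Can its dependence on $C$ be made polylogarithmic, even for a single chain or for $\mathcal U=\emptyset$? Our algorithms take the SECs as input. Can a sufficient chain be found efficiently when one exists? Finally, how small is the width of sufficient families for benchmark instances?

## References

Cygan M, Nederlof J, Pilipczuk M, Pilipczuk M, van Rooij JMM, Wojtaszczyk JO (2011) Solving connectivity problems parameterized by treewidth in single exponential time. *Proc. FOCS*, 150–159.

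Dantzig G, Fulkerson R, Johnson S (1954) Solution of a large-scale traveling-salesman problem. *Operations Research* 2(4):393–410.

Dilworth RP (1950) A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51(1):161–166.

Edmonds J (1965) Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards B* 69:125–130.

Fellows MR, Hermelin D, Rosamond F, Vialette S (2009) On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science* 410(1):53–61.

Grötschel M, Lovász L, Schrijver A (1993) *Geometric Algorithms and Combinatorial Optimization*, second edition (Springer).

Gutin G, Wahlström M, Yeo A (2017) Rural postman parameterized by the number of components of required edges. *Journal of Computer and System Sciences* 83(1):121–131. See also arXiv:1308.2599.

Lassota A, Łukasiewicz A, Polak A (2022) Tight vector bin packing with few small items via fast exact matching in multigraphs. arXiv:2203.10077.

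Lovász L (1979) On determinants, matchings, and random algorithms. *Proc. FCT*, 565–574.

Marx D, Pilipczuk M (2014) Everything you always wanted to know about the parameterized complexity of subgraph isomorphism (but were afraid to ask). *Proc. STACS*, 542–553.

Mömke T (2026) Weighted triangle-free 2-matchings. arXiv:2612.28292.

Nägele M, Zenklusen R (2019) A new dynamic programming approach for spanning trees with chain constraints and beyond. *Proc. SODA*. See also arXiv:2301.09340.

Padberg MW, Rao MR (1982) Odd minimum cut-sets and b-matchings. *Mathematics of Operations Research* 7(1):67–80.

Postnikov A (2009) Permutohedra, associahedra, and beyond. *International Mathematics Research Notices* 2009(6):1026–1106.

Rota GC (1964) On the foundations of combinatorial theory I. Theory of Möbius functions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 2:340–368.

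Schrijver A (2003) *Combinatorial Optimization: Polyhedra and Efficiency* (Springer).

Schwartz JT (1980) Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM* 27(4):701–717.

Shoup V (1990) New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation* 54(189):435–447.

Traub V, Vygen J, Zenklusen R (2020) Reducing path TSP to TSP. *Proc. STOC*. See also arXiv:1907.10376.

Tutte WT (1947) The factorization of linear graphs. *Journal of the London Mathematical Society* 22:107–111.

Tutte WT (1954) A short proof of the factor theorem for finite graphs. *Canadian Journal of Mathematics* 6:347–352.

Vercesi E, Buchanan A. The Dantzig-Fulkerson-Johnson TSP formulation is easy to solve for few subtour constraints. Manuscript.

von zur Gathen J, Gerhard J (2013) *Modern Computer Algebra*, third edition (Cambridge University Press).
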